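\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\dive}{div}

\title{Null controllability beyond the Hardy constant\\ for the singular heat equation with memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Above the Hardy constant $\mu_H$, the heat equation with potential $\mu/|x|^2$ is ill-posed in the energy space and its regularizations cannot be controlled uniformly. We show that a memory term with kernel $-b|x|^{-4}$, where $b>0$ may be arbitrarily small, restores well-posedness for every real $\mu$ outside a discrete set. This set is given by the eigenvalues $E_n(b)$ of the modified Mathieu operator. If the kernel is multiplied by the fading factor $\exp(\frac K{T-s}-\frac K{T-t})$ with $K$ large, the equation is null controllable at time $T$ from any open set, in any dimension, for exactly these values of $\mu$. With the same kernels and the regularized potentials $\mu/(|x|^2+\eps^2)$, the control and the state are bounded uniformly in $\eps$ if and only if $\mu<\mu_H+E_0(b)$. The order $|x|^{-4}$ is optimal: if $\mu>\mu_H$ and the kernel is $o(|x|^{-4})$, generic initial data have no solution of finite energy, whatever the control.
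\end{abstract}

\section{Introduction}

This paper concerns the null controllability of the system
\begin{equation}\label{problem}
\left\{
\begin{array}{ll}
\displaystyle y_t-\Delta y-\frac{\mu}{|x|^2}y=\int_0^t a(t,s,x)y(s,x)\,ds+1_\omega u, & (t,x)\in Q,\\[4pt]
y(t,x)=0, & (t,x)\in(0,T)\times\partial\Omega,\\
y(0,x)=y_0(x), & x\in\Omega,
\end{array}\right.
\end{equation}
when the real parameter $\mu$ may exceed the Hardy constant $\mu_H:=(N-2)^2/4$. Here $T>0$, $Q:=(0,T)\times\Omega$, $y_0\in L^2(\Omega)$, and the control $u\in L^2(Q)$ acts on a nonempty open set $\omega\subset\Omega$. Either $N=1$ and $\Omega=(0,1)$, or $N\ge2$ and $\Omega\subset\R^N$ is a smooth bounded domain containing the origin. We look for a control such that $y(T)=0$.

Memory is usually an obstacle to this goal. For heat equations with convolution kernels, null controllability fails in general \cite{GI,HP,ZG}, because the flow has a component which does not propagate and is only finitely smoothing \cite{WZZ}. For $\mu=0$ and a smooth kernel, Souza and Vanlaere \cite{SV} have shown that it fails as soon as $a(T,0,x_0)\ne0$ at a point $x_0\notin\overline\omega$. Positive results have been obtained by moving the control region \cite{CZZ}, or by requiring the kernel to vanish exponentially as $t\to T$ \cite{TG}.

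The potential is a second obstacle. Let $a=0$. If $\mu\le\mu_H$, the equation is well-posed \cite{VazZua} and null controllable \cite{VanZua,Erv}. If $\mu>\mu_H$, nonnegative solutions blow up instantaneously \cite{BG}, and Ervedoza \cite{Erv} proved that no localized control can stabilize the equations with potentials $\mu/(|x|^2+\eps^2)$ uniformly in $\eps$. The same happens for a potential which is singular on the whole boundary \cite{BZ}. Metafune and Sobajima \cite{MS} constructed semigroups for $\mu>\mu_H$ by imposing non-self-adjoint conditions at the pole, but these lead outside the energy space.

Allal, Fragnelli and Salhi \cite{AFS} brought the two difficulties together. They proved that \eqref{problem} is null controllable when $N=1$, $\mu\le1/4$ and $e^{C/(T-t)^k}a$ is bounded, for suitable $C>0$ and $k>2$. In their work the memory is a perturbation, and the restriction on $\mu$ is inherited from the equation without memory.

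We show that a suitable memory removes this restriction. Under the scaling $(t,x)\mapsto(d^2t,dx)$, a kernel of size $|x|^{-4}$ has the same strength as the Hardy potential. We therefore consider
\begin{equation}\label{kernel}
a(t,s,x)=\frac{\rho(t)}{\rho(s)}\Big(-\frac{b}{|x|^4}+r(t,s,x)\Big),\qquad
\rho(t):=e^{-\frac K{T-t}},\qquad |r(t,s,x)|\le\frac M{|x|^2},
\end{equation}
where $b\in\R$, $K,M\ge0$, and $r$ is real and measurable. The kernels of \cite{AFS} have this form with $b=0$, for every $K$. For $b>0$, let $2\sqrt b<E_0(b)<E_1(b)<\dots$ be the eigenvalues of the modified Mathieu operator
\[
-\frac{d^2}{d\sigma^2}+2\sqrt b\,\cosh2\sigma\qquad\text{in }L^2(\R).
\]
Set $\mathcal N:=\{1/4\}$ if $N=1$ and $\mathcal N:=\{(j+\frac{N-2}2)^2:j=0,1,\dots\}$ if $N\ge2$, and define
\begin{equation}\label{Sigma}
\Sigma_b:=\begin{cases}
\{\nu+E_n(b):\nu\in\mathcal N,\ n\ge0\},& b>0,\\
[\mu_H,\infty),& b=0,\\
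\R,& b<0.
\end{cases}
\end{equation}
For $b>0$ the set $\Sigma_b$ is discrete, and its least element is
\[
\mu_b:=\mu_H+E_0(b)>\mu_H+2\sqrt b .
\]
Our results, which all refer to solutions of finite energy, are as follows.
\begin{itemize}
\item If $a$ satisfies \eqref{kernel} and $\mu\notin\Sigma_b$, then \eqref{problem} is well-posed on $[0,\tau]$ for each $\tau<T$, and also on $[0,T]$ if $K=0$ (Theorem \ref{wp}). If moreover $K\ge K_0(\Omega,\omega,\mu,b)$, it is null controllable at time $T$ (Theorem \ref{main}). Thus any $\mu$ can be handled by a kernel with arbitrarily small $b$ and arbitrarily small support around the pole (Corollary \ref{small}).
\item If $\mu\in\Sigma_b$, generic data have no solution on any time interval, whatever the control. This only requires $|x|^4a\to-b$ as $(t,s,x)\to0$ (Theorem \ref{nonexistence}). In particular, no kernel of size $o(|x|^{-4})$ helps when $\mu>\mu_H$.
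\item Let $a$ satisfy \eqref{kernel} with $b>0$ and $K$ large, and replace the potential by $\mu/(|x|^2+\eps^2)$, leaving the kernel unchanged. Then null controllability holds with bounds on $(y,u)$ uniform in $\eps$ if and only if $\mu<\mu_b$ (Theorems \ref{main} and \ref{nonuniform}). So $\mu_b$ replaces the Hardy constant in the dichotomy of \cite{Erv}.
\end{itemize}

The energy method cannot give these results, since the quadratic form of $-\Delta-\mu|x|^{-2}$ remains unbounded below. We use the Laplace transform in time, which leads to the operator $\lambda-\Delta-\mu|x|^{-2}+b\lambda^{-1}|x|^{-4}$. In the whole space, a complex dilation removes $\lambda$ from it altogether. Hence it is invertible either for all $\lambda$ in the right half-plane or for none, and the second case occurs exactly when $\mu\in\Sigma_b$. Complex dilations go back to Aguilar and Combes \cite{AC}, and the reduction of the potential $|x|^{-4}$ to Mathieu's equation is classical in scattering theory \cite{VW}. A scaling argument for the resolvent is also used in \cite{MS}.

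For the control problem we join a radial Carleman weight near the pole to the weight of Fursikov and Imanuvilov \cite{FI}, as in \cite{Erv}. Without Hardy's inequality, the resulting estimate has an error near the pole, with a coefficient of size $e^{CK^{1/3}}$. The well-posedness estimate bounds this error with a gain $e^{-cK^{1/2}}$, which closes the argument for large $K$.

Section \ref{NHE} treats the equation with a source term: its well-posedness, a Carleman estimate, and null controllability. Section \ref{SMain} contains the main theorem, and Section \ref{SOpt} the negative results.

Throughout, $\|\cdot\|$ is the $L^2$ norm in the space variable, and $c,C$ are positive constants which may change between occurrences. We put $\Gamma:=(0,\infty)$ if $N=1$ and $\Gamma:=\R^N\setminus\{0\}$ if $N\ge2$.

\section{Nonhomogeneous singular heat equation with memory}\label{NHE}

To treat the exact and the regularized potentials together, we set, for $\eps\ge0$,
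\[
q_\eps(x):=\frac{\mu}{|x|^2+\eps^2},\qquad
\cP y:=y_t-\Delta y-q_\eps y-\int_0^ta(t,s,x)y(s,x)\,ds,
\]
and we consider
\begin{equation}\label{source}
\cP y=f,\qquad y=0\ \text{ on }\partial\Omega,\qquad y(0)=y_0 .
\end{equation}
In this section $a$ satisfies \eqref{kernel}, and one of the following holds:
\begin{itemize}
\item[(H1)] $b\ge0$, $\mu\notin\Sigma_b$ and $\eps=0$;
\item[(H2)] $b>0$, $\mu<\mu_b$ and $\eps\ge0$.
\end{itemize}
No constant will depend on $\eps$.

\subsection{Functional framework and well-posedness}

Let
\[
V:=\{v\in H^1_0(\Omega):|x|^{-1}v\in L^2(\Omega)\},\qquad \|v\|_V^2:=\|\nabla v\|^2+\||x|^{-1}v\|^2 .
\]
By Hardy's inequality, $V=H^1_0(\Omega)$ if $N\neq2$. Note that $\|f\|_{V'}\le\||x|f\|$. We also use $V_b:=\{v\in V:b|x|^{-2}v\in L^2(\Omega)\}$. A cut-off argument shows that $C_c^\infty(\Omega\setminus\{0\})$ is dense in both spaces.

For $\tau\le T$, put $Q_\tau:=(0,\tau)\times\Omega$ and
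\[
\cW_\tau:=C([0,\tau];L^2(\Omega))\cap L^2(0,\tau;V).
\]
A \emph{solution} of \eqref{source} on $[0,\tau]$ is a function $y\in\cW_\tau$ with $y(0)=y_0$ which satisfies the equation in the sense of distributions in $(0,\tau)\times(\Omega\setminus\{0\})$. No condition is imposed at the pole other than finite energy.

Let $\mathcal D_\tau$ be the space of smooth functions on $[0,\tau]\times\overline\Omega$ which vanish on $\partial\Omega$, near $x=0$ and near $t=\tau$. They are extended by zero for $t>\tau$. Every solution satisfies
\begin{equation}\label{weak}
\iint_{Q_\tau}y\,\cP^*z=\iint_{Q_\tau}fz+\int_\Omega y_0z(0)\qquad\text{for all }z\in\mathcal D_\tau,
\end{equation}
where $\cP^*z:=-z_t-\Delta z-q_\eps z-\int_t^Ta(s,t,x)z(s,x)\,ds$.

We write $\cL$ for the operator $\cP$ with $K=0$ and $r=0$, that is,
\[
\cL y:=y_t-\Delta y-q_\eps y+\frac b{|x|^4}\int_0^ty\,ds .
\]
With $\Theta(t):=K/(T-t)$, we have
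\begin{equation}\label{conj}
\cP(\rho v)=\rho\,(\cL v-\mathcal Rv),\qquad \mathcal Rv:=\Theta'v+\int_0^tr(t,s,x)v(s,x)\,ds .
\end{equation}
The Laplace transform turns $\cL$ into
\[
P(\lambda):=\lambda-\Delta-q_\eps+\frac b{\lambda|x|^4}.
\]
The next result takes the place of Hardy's inequality.

\begin{proposition}\label{resolvent}
There exist $\lambda_0\ge1$ and $C>0$, depending only on $\Omega,\mu,b$, such that $P(\lambda):V_b\to V_b'$ is an isomorphism for $\re\lambda\ge\lambda_0$, and $v=P(\lambda)^{-1}f$ satisfies
\begin{equation}\label{res}
\|v\|_V^2+\re\lambda\,\|v\|^2\le C\|f\|_{V'}^2\qquad\text{for all }f\in V'.
\end{equation}
\end{proposition}

\begin{proof}
If $b=0$, then $\mu<\mu_H$, and the claim follows from Hardy's inequality and the Lax--Milgram lemma. Assume $b>0$ and write $\lambda=|\lambda|e^{i\alpha}\neq0$ with $|\alpha|\le\pi/2$. For $D=\Omega$ or $D=\Gamma$, let $V_b(D)$ be the completion of $C_c^\infty(D\setminus\{0\})$ for the norm
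\[
\|v\|_\lambda^2:=\|\nabla v\|^2+|\lambda|\,\|v\|^2+\frac b{|\lambda|}\||x|^{-2}v\|^2\ \ge\ \|\nabla v\|^2+2\sqrt b\,\||x|^{-1}v\|^2 ,
\]
and let $\|\cdot\|_\lambda^*$ be the dual norm. The embedding of $V_b(D)$ in $L^2(D,|x|^{-2}dx)$ is compact, because $|x|^{-2}=o(1+|x|^{-4})$ both at $0$ and at infinity.

\medskip\noindent\textbf{Step 1: a G\aa rding inequality.}
Choose a smooth function $g:(0,\infty)\to[-\frac12,\frac12]$ equal to $-\frac12$ on $(0,1]$ and to $\frac12$ on $[2,\infty)$. Set $m(x):=\exp(-i\alpha g(|\lambda|^{1/2}|x|))$. Then $|\nabla m|\le C/|x|$, so multiplication by $\overline m$ is a uniformly bounded automorphism of $V_b(D)$. Moreover:
\begin{itemize}
\item $\re m\ge2^{-1/2}$ everywhere;
\item $\re(\lambda m)\ge2^{-1/2}|\lambda|$ if $|\lambda||x|^2\ge4$, and $|\lambda|\le4|x|^{-2}$ otherwise;
\item $\re(m/\lambda)\ge2^{-1/2}|\lambda|^{-1}$ if $|\lambda||x|^2\le1$, and $|\lambda|^{-1}|x|^{-4}\le|x|^{-2}$ otherwise.
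\end{itemize}
Multiplying $P(\lambda)v$ by $m\overline v$ and integrating, we obtain
\[
\re\langle P(\lambda)v,\overline mv\rangle\ge c\|v\|_\lambda^2-C\||x|^{-1}v\|^2 .
\]
Hence $P(\lambda):V_b(D)\to V_b(D)'$ is a Fredholm operator of index zero, and
\begin{equation}\label{garding}
\|v\|_\lambda\le C\|P(\lambda)v\|_\lambda^*+C\||x|^{-1}v\| .
\end{equation}

\noindent\textbf{Step 2: injectivity on $\Gamma$.}
Let $v\in V_b(\Gamma)$ satisfy $P(\lambda)v=0$. Define $\sigma\in\R$ by $|\lambda||x|^2=\sqrt b\,e^{2\sigma}$, and expand $|x|^{(N-2)/2}v$ in spherical harmonics (there is a single term if $N=1$). Each coefficient $w$ belongs to $L^2(\R)$ and solves
\begin{equation}\label{ode}
-w''+\Big(\nu+2\sqrt b\cosh(2\sigma+i\alpha)-\frac{\mu e^{2\sigma}}{e^{2\sigma}+\kappa}\Big)w=0,
\qquad \kappa:=\frac{\eps^2|\lambda|}{\sqrt b},
\end{equation}
for some $\nu\in\mathcal N$. The coefficients are holomorphic in the strip $|\operatorname{Im}\sigma|<\pi/2$, so $w$ extends to this strip.

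Near the end $\re\sigma=\pm\infty$, use the variable $\zeta=b^{1/4}e^{\pm(\sigma+i\alpha/2)}$. The function $U=\zeta^{1/2}w$ solves
\[
U_{\zeta\zeta}=(1+\zeta^{-2}F(\zeta))U,
\]
with $F$ holomorphic at infinity. Such an equation has two solutions $U_\pm=e^{\pm\zeta}(1+o(1))$ as $\zeta\to\infty$, uniformly in $|\arg\zeta|\le\pi/3$ \cite[Chapter 7, Theorem 2.1]{Olver}. For real $\sigma$ we have $|\arg\zeta|=|\alpha|/2\le\pi/4$. Since $w\in L^2(\R)$, the function $U$ is a multiple of $U_-$.

The line $\R-i\alpha/2$ corresponds to $\arg\zeta=0$. Therefore $\tilde w(\sigma):=w(\sigma-i\alpha/2)$ and its derivatives are $O(\exp(-ce^{|\sigma|}))$ on $\R$, and
\[
-\tilde w''+\Big(\nu+2\sqrt b\cosh2\sigma-\frac{\mu e^{2\sigma}}{e^{2\sigma}+\kappa e^{i\alpha}}\Big)\tilde w=0 .
\]
Under (H1) we have $\kappa=0$, and $\mu-\nu$ is not an eigenvalue of the Mathieu operator. Thus $\tilde w=0$. Under (H2), multiply by $\overline{\tilde w}$ and take real parts. Since
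\[
0\le\re\frac{e^{2\sigma}}{e^{2\sigma}+\kappa e^{i\alpha}}\le1,
\]
we get $(\mu_b-\max\{\mu,0\})\|\tilde w\|^2\le0$, and again $\tilde w=0$. So $v=0$, and $P(\lambda)$ is invertible on $\Gamma$ by Step 1.

\medskip\noindent\textbf{Step 3: a uniform bound on $\Gamma$.}
The dilation $x\mapsto|\lambda|^{1/2}x$ reduces the problem to $|\lambda|=1$, with $\eps$ replaced by $\eps|\lambda|^{1/2}$. It multiplies the form of $P(\lambda)$ and $\|\cdot\|^2_\lambda$ by the same factor. For $|\lambda|=1$ we have
\begin{equation}\label{qcont}
|q_\eps-q_{\eps'}|\le|\mu|\,|\eps^2-\eps'^2|\,|x|^{-4},\qquad |q_\eps|\le|\mu|\eps^{-2}.
\end{equation}
Hence $P(\lambda)$ is norm continuous in $(\alpha,\eps)\in[-\frac\pi2,\frac\pi2]\times[0,\infty]$, where $q_\infty:=0$. The case $\eps=\infty$ is covered by Step 2 with $\mu=0$. By compactness of the parameter set (on which $\eps=0$ under (H1)), we conclude that
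\begin{equation}\label{cone}
\|v\|_\lambda\le C\|P(\lambda)v\|_\lambda^*\qquad\text{for all }v\in V_b(\Gamma).
\end{equation}

\noindent\textbf{Step 4: the bounded domain.}
Let $v\in V_b(\Omega)$ and $|\lambda|\ge1$. Let $\xi$ be a smooth cut-off equal to $1$ near the origin and supported in a small ball. Then
\[
P(\lambda)(\xi v)=\xi P(\lambda)v-2\dive(v\nabla\xi)+v\Delta\xi .
\]
Applying \eqref{cone} to $\xi v$, we find $\||x|^{-1}v\|\le C\|P(\lambda)v\|^*_\lambda+C\|v\|$. We insert this in \eqref{garding} and use $\|v\|\le|\lambda|^{-1/2}\|v\|_\lambda$. For large $|\lambda|$ this gives $\|v\|_\lambda\le C\|P(\lambda)v\|_\lambda^*$. Since the index is zero, the proposition follows.
\end{proof}

The sign of $b$ also gives a regularity property.

\begin{lemma}\label{energy}
Let $\tau\le T$, $y_0\in L^2(\Omega)$ and $|x|f\in L^2(Q_\tau)$. Suppose that $|x|^{-1}y\in L^2(Q_\tau)$ and that \eqref{weak} holds. Then $y$ is a solution on $[0,\tau]$, and $Y(t):=\int_0^t\frac{\rho(t)}{\rho(s)}y(s)\,ds$ satisfies
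\[
\|y\|_{\cW_\tau}^2+b\sup_{t<\tau}\||x|^{-2}Y(t)\|^2\le C\big(\|y_0\|^2+\||x|^{-1}y\|_{L^2(Q_\tau)}^2+\||x|f\|^2_{L^2(Q_\tau)}\big).
\]
\end{lemma}

\begin{proof}
The equation reads $y_t-\Delta y+b|x|^{-4}Y=F$, where
\[
\||x|F\|_{L^2(Q_\tau)}\le\||x|f\|_{L^2(Q_\tau)}+C\||x|^{-1}y\|_{L^2(Q_\tau)}.
\]
Let $\xi(x)$ be smooth and zero near the origin. Then $\xi y$ solves, by transposition, the Dirichlet heat equation with source
\[
\xi(F-b|x|^{-4}Y)-2\dive(y\nabla\xi)+y\Delta\xi\in L^2(0,\tau;H^{-1}(\Omega)).
\]
So $\xi y\in\cW_\tau$, and the usual energy identity holds. Because $y=Y_t+\Theta'Y$ and $\Theta'\ge0$, we have $\int_0^tYy\,ds\ge\frac12Y(t)^2$. Therefore
\[
\frac12\|\xi y(t)\|^2+\int_0^t\|\nabla(\xi y)\|^2+\frac b2\|\xi|x|^{-2}Y(t)\|^2
\le\frac12\|\xi y_0\|^2+\iint_{Q_\tau}\big(\xi^2|Fy|+|\nabla\xi|^2y^2\big).
\]
Take cut-offs $0\le\xi_n\le1$ which vanish near $0$, equal $1$ for $|x|\ge1/n$, and satisfy $|\nabla\xi_n|\le C/|x|$. The choice $\xi=\xi_n-\xi_{n'}$ and dominated convergence show that $(\xi_ny)$ is a Cauchy sequence in $\cW_\tau$. The choice $\xi=\xi_n$ gives the estimate.
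\end{proof}

\begin{lemma}\label{autonomous}
If $|x|F\in L^2(Q_\tau)$, the problem $\cL y=F$, $y(0)=0$, has a unique solution on $[0,\tau]$. For all $\gamma\ge\lambda_0$,
\begin{equation}\label{causal}
\int_0^\tau e^{-2\gamma t}\big(\|y\|_V^2+\gamma\|y\|^2\big)\,dt\le C\int_0^\tau e^{-2\gamma t}\||x|F\|^2\,dt,
\end{equation}
where $C$ depends only on $\Omega,\mu,b$.
\end{lemma}

\begin{proof}
Extend $F$ by zero and let $\widehat F$ be its Laplace transform. The function $P(\lambda)^{-1}\widehat F(\lambda)$ is holomorphic for $\re\lambda>\lambda_0$. By \eqref{res} and the theorems of Paley--Wiener and Plancherel, it is the Laplace transform of a function $y$ which satisfies \eqref{causal} and \eqref{weak}. By Lemma \ref{energy}, $y$ is a solution.

For uniqueness, let $y$ be a solution with $F=0$. By Lemma \ref{energy}, $Y=\int_0^ty\,ds$ belongs to $L^\infty(0,\tau;V_b)$. Given $\tau'<\tau$, choose a smooth $\chi(t)$ equal to $1$ on $[0,\tau']$ and to $0$ near $\tau$. Then $v:=(\chi Y)_t$, extended by zero, satisfies
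\[
\cL v=G:=2\chi'y+\chi''Y-\chi'(\Delta+q_\eps)Y\in L^2(0,\infty;V'),
\]
and $G=0$ for $t<\tau'$. Since $\widehat v=\lambda\widehat{\chi Y}$ takes values in $V_b$, we have $\widehat v=P(\lambda)^{-1}\widehat G$. So \eqref{res} gives $\|e^{-\gamma t}v\|_{L^2(0,\infty;V)}\le Ce^{-\gamma\tau'}$ for all $\gamma\ge\lambda_0$. Letting $\gamma\to\infty$, we obtain $y=v=0$ on $(0,\tau')$.
\end{proof}

We denote by $\cL_\sharp$ the operator $\cL$ with $q_\eps$ replaced by $-|x|^{-2}$. It corresponds to $\mu=-1$ and $\eps=0$, so it satisfies (H1).

\begin{theorem}\label{wp}
Assume \eqref{kernel} and either {\rm(H1)} or {\rm(H2)}. Let $\tau<T$, or $\tau=T$ and $K=0$. For all $y_0\in L^2(\Omega)$ and $|x|f\in L^2(Q_\tau)$, problem \eqref{source} has a unique solution on $[0,\tau]$, and
\[
\|y\|_{\cW_\tau}\le C_\tau\big(\|y_0\|+\||x|f\|_{L^2(Q_\tau)}\big).
\]
\end{theorem}

\begin{proof}
We first solve $\cL_\sharp y^\sharp=0$, $y^\sharp(0)=y_0/\rho(0)$. If $|x|^{-4}$ is replaced by $\min\{|x|^{-4},n\}$, the kernel is bounded and the problem is solved by the contraction principle. The memory term has a good sign in the energy identity, so these solutions are bounded in $L^2(0,\tau;V)$ by $C\|y_0\|$. A weak limit $y^\sharp$ satisfies \eqref{weak} for $\cL_\sharp$, and it is a solution by Lemma \ref{energy}.

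By \eqref{conj}, $y=\rho(y^\sharp+v)$ solves \eqref{source} if and only if $v(0)=0$ and
\[
\cL v=\mathcal Rv+\mathcal Ry^\sharp+(q_\eps+|x|^{-2})y^\sharp+f/\rho .
\]
Since $\Theta'$ is bounded on $[0,\tau]$ and $|r|\le M|x|^{-2}$, Young's inequality gives
\[
\int_0^\tau e^{-2\gamma t}\||x|\mathcal Rv\|^2dt\le\frac{C_\tau}\gamma\int_0^\tau e^{-2\gamma t}\big(\|v\|_V^2+\gamma\|v\|^2\big)dt .
\]
For large $\gamma$, Lemma \ref{autonomous} and the contraction principle yield a unique $v$, with a bound in $L^2(0,\tau;V)$. Lemma \ref{energy} gives the bound in $\cW_\tau$.
\end{proof}

\subsection{Carleman estimates for the problem with memory}

The control will act on an interval $(T_0,T)$ of length $h:=T-T_0\le\min\{1,T\}$. We put $Q^0:=(T_0,T)\times\Omega$ and $Q^0_\omega:=(T_0,T)\times\omega$. In this subsection, double integrals are over $Q^0$ unless otherwise indicated. The constant $K$ of \eqref{kernel} serves as the large parameter, through the weight
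\[
\theta(t):=\frac K{T-t}+\frac K{t-T_0}.
\]
It satisfies
\begin{equation}\label{theta}
\theta\ge\frac{4K}h,\qquad 0\le\Theta'\le\frac{\theta^2}K,\qquad|\theta'|\le\frac{\theta^2}K,\qquad|\theta''|\le\frac{2\theta^3}{K^2}.
\end{equation}

Shrinking $\omega$, we may choose $\delta>0$ such that $\{x\in\Gamma:|x|\le4\delta\}\subset\Omega$ and $\overline\omega\subset\{x\in\Omega:|x|>4\delta\}$. Let $\Omega':=\{x\in\Omega:|x|>\delta\}$. There is a smooth function $\eta$ on $\overline{\Omega'}$ such that
\[
\eta>0\ \text{in }\Omega',\qquad\eta=0\ \text{on }\partial\Omega',\qquad\eta=|x|-\delta\ \text{ for }|x|\le4\delta,
\]
and whose critical points all lie in $\omega$. Indeed, the proof of \cite[Lemma 1.1]{FI} perturbs a given function near its critical set and then moves the critical points into $\omega$. Both operations can be performed in the connected set $\{x\in\Omega:|x|>4\delta\}$.

We extend $\eta$ by $|x|-\delta$ for $|x|<\delta$, and we set
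\[
\psi(x):=\tfrac12\big(e^{\ell(\eta(x)-2\max\eta)}-1\big),
\]
where $\ell$ is a large constant depending only on $\Omega$ and $\omega$. The classical Carleman estimate \cite{FI}, in the form of \cite[Lemma 1.3]{FCG}, then reads as follows. There are $K_1$ and $C$, depending only on $\Omega$ and $\omega$, such that for $K\ge K_1$, $h\le1$ and every smooth $v$ vanishing on $\partial\Omega'$,
\begin{equation}\label{FI}
\int_{T_0}^T\!\!\int_{\Omega'}e^{2\theta\psi}\big(\theta|\nabla v|^2+\theta^3v^2\big)
\le C\int_{T_0}^T\!\!\int_{\Omega'}e^{2\theta\psi}|v_t+\Delta v|^2+C\iint_{Q^0_\omega}e^{2\theta\psi}\theta^3v^2 .
\end{equation}
(The parameter $s$ of \cite{FCG} is a fixed multiple of $Kh$, and the condition there is $s\ge C(h+h^2)$.)

For $|x|\le4\delta$, the function $\psi$ is radial, with bounded radial derivatives, and the first two are bounded below by a positive constant. In all of $\Omega$, for $\ell$ large,
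\begin{equation}\label{psi}
-\tfrac12\le\psi\le-\tfrac14,\qquad c_0|x|\le\psi(x)-\psi(0)\le C_0|x| .
\end{equation}
Since $\theta'=\Theta'-K(t-T_0)^{-2}$, it follows that
\begin{equation}\label{fading}
\theta'\psi+\Theta'=(1+\psi)\frac K{(T-t)^2}+|\psi|\frac K{(t-T_0)^2}\ge\frac{\theta^2}{8K}.
\end{equation}

Let $\mathcal D^0$ be the set of $z\in\mathcal D_T$ supported in $\{t>T_0\}$. We introduce
\[
X:=\theta(t)|x|,\qquad p_j:=e^{2\theta\psi}(1+X)^{-j},
\]
and the quantities
\[
\mathfrak I(z):=\iint p_2\frac{z^2}{|x|^2},\qquad
\mathfrak J(z):=\int_{T_0}^Te^{2\theta\psi(0)}\|z\|_V^2\,dt,\qquad
\mathfrak O(z):=\iint_{Q^0_\omega}e^{2\theta\psi}z^2 .
\]
The first estimate concerns the heat operator alone.

\begin{lemma}\label{heat}
There exist $K_2$ and $C$, depending only on $\Omega$ and $\omega$, such that for $K\ge K_2$ and $z\in\mathcal D^0$,
\[
\mathfrak I(z)\le C\Big(\iint_{\{X\ge1\}}p_4|x|^2|z_t+\Delta z|^2+\mathfrak O(z)+\mathfrak J(z)\Big).
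\]
\end{lemma}

\begin{proof}
\textbf{Step 1: near the pole.}
Let $v$ be smooth and compactly supported in $\{T_0<t<T,\ X\ge R_0,\ |x|<4\delta\}$, where $R_0\ge1$ will be fixed below. Put $\varphi:=\theta\psi-\log|x|$ and $w:=e^\varphi v$. Then $e^\varphi(v_t+\Delta v)=Sw+Aw$, where
\[
Sw:=\Delta w+(|\nabla\varphi|^2-\varphi_t)w,\qquad Aw:=w_t-2\nabla\varphi\cdot\nabla w-(\Delta\varphi)w .
\]
Integration by parts gives
\[
2\iint Sw\,Aw=\iint4D^2\varphi(\nabla w,\nabla w)+\big[4D^2\varphi(\nabla\varphi,\nabla\varphi)-\Delta^2\varphi-4\nabla\varphi\cdot\nabla\varphi_t+\varphi_{tt}\big]w^2 .
\]
Denote radial derivatives of $\psi$ by primes. If $R_0$ is large, the radial derivative $\theta\psi'-|x|^{-1}$ of $\varphi$ lies between $c\theta$ and $C\theta$ on the support of $v$. The Hessian of $\varphi$ has the radial eigenvalue $\theta\psi''+|x|^{-2}$, and its tangential eigenvalues are at least $c\theta/|x|$. Hence
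\[
D^2\varphi\ge c(\theta+|x|^{-2})\,\mathrm{Id}.
\]
On the other hand, by \eqref{theta},
\[
|\Delta^2\varphi|\le C\Big(\frac\theta{|x|^3}+\frac1{|x|^4}\Big)\le\frac C{R_0}\frac{\theta^2}{|x|^2},\qquad
|\nabla\varphi\cdot\nabla\varphi_t|+|\varphi_{tt}|\le\frac CK\theta^3 .
\]
We fix $R_0$ large and take $K$ large. Since $e^\varphi|\nabla v|\le|\nabla w|+C\theta|w|$, we obtain
\begin{equation}\label{local}
\iint\frac{e^{2\theta\psi}}{|x|^2}\Big(\theta+\frac1{|x|^2}\Big)\big(|\nabla v|^2+\theta^2v^2\big)
\le C\iint\frac{e^{2\theta\psi}}{|x|^2}|v_t+\Delta v|^2+C\iint_{Q^0_\omega}e^{2\theta\psi}\theta^3v^2 ,
\end{equation}
in which the last term is zero for the present.

\medskip\noindent\textbf{Step 2: gluing.}
Estimate \eqref{local} extends to every $v\in\mathcal D^0$ supported in $\{X\ge R_0\}$. Indeed, let $\xi(x)$ be a cut-off equal to $1$ for $|x|\le2\delta$ and to $0$ for $|x|\ge3\delta$. Apply Step 1 to $\xi v$ and \eqref{FI} to $(1-\xi)v$, and add the results. The commutators contribute at most $C\iint e^{2\theta\psi}(|\nabla v|^2+v^2)$. This is absorbed for large $K$, because $\theta\ge4K$.

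\medskip\noindent\textbf{Step 3: conclusion.}
Let $\chi$ be smooth, with $\chi=0$ on $[0,R_0]$ and $\chi=1$ on $[2R_0,\infty)$. Apply \eqref{local} to $v:=\theta^{-2}\chi(X)z$. We have
\[
v_t+\Delta v=\theta^{-2}\chi(X)(z_t+\Delta z)-2\frac{\theta'}\theta v+\theta^{-2}E,
\]
where $E$ is supported in $\{R_0\le X\le2R_0\}$ and $|E|\le C(|x|^{-1}|\nabla z|+|x|^{-2}|z|)$.

The second term is absorbed, since $|\theta'/\theta|\le\theta/K$. The first gives the integral in the statement, since $\theta^{-4}|x|^{-2}=X^{-4}|x|^2$. On $\{X\le2R_0\}$ we have $e^{2\theta\psi}\le Ce^{2\theta\psi(0)}$ by \eqref{psi}. So both the contribution of $E$ and the part of $\mathfrak I(z)$ over this set are at most $C\mathfrak J(z)$. Finally, on $\{X\ge2R_0\}$ we have $\theta^2|x|^{-4}v^2=X^{-2}|x|^{-2}z^2$, so the left-hand side of \eqref{local} bounds the rest of $\mathfrak I(z)$.
\end{proof}

The factor $\rho(t)/\rho(s)$ makes the memory compatible with these weights.

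\begin{lemma}\label{volterra}
Let $K\ge20$, $0\le j\le8$ and $x\in\Omega$. For $z\in C_c(T_0,T)$, the function $Z(t):=\int_t^T\frac{\rho(s)}{\rho(t)}z(s)\,ds$ satisfies
\[
\int_{T_0}^Tp_j\theta^4Z^2\,dt\le256K^2\int_{T_0}^Tp_jz^2\,dt .
\]
\end{lemma}

\begin{proof}
Multiply $-Z_t+\Theta'Z=z$ by $\Lambda Z$, with $\Lambda:=p_j\theta^2$, and integrate. The boundary terms vanish, since $\Lambda\to0$ as $t\to T_0$ and $Z=0$ near $T$. Thus
\[
\int_{T_0}^T\Big(\frac{\Lambda_t}{2\Lambda}+\Theta'\Big)\Lambda Z^2\,dt=\int_{T_0}^T\Lambda zZ\,dt .
\]
By \eqref{theta} and \eqref{fading}, the bracket is at least
\[
\theta'\psi+\Theta'-5\frac{|\theta'|}\theta\ge\frac{\theta^2}{8K}-\frac{5\theta}K\ge\frac{\theta^2}{16K}.
\]
The Cauchy--Schwarz inequality completes the proof.
\end{proof}

We can now prove the Carleman estimate for the full adjoint operator.

\begin{proposition}\label{carleman}
There exists $K_0=K_0(\Omega,\omega,\mu,b)$ with the following property. For each $K\ge K_0$ and $M\ge0$ there are $h_0\in(0,1]$ and $C>0$ such that, if $h\le h_0$,
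\begin{equation}\label{carl}
\mathfrak I(z)\le C\Big(\iint p_4|x|^2|\cP^*z|^2+\mathfrak O(z)\Big)\qquad\text{for all }z\in\mathcal D^0 .
\end{equation}
\end{proposition}

\begin{proof}
Let $Z$ be as in Lemma \ref{volterra}, and put
\[
g:=-z_t-\Delta z-q_\eps z+b|x|^{-4}Z,\qquad\mathfrak G:=\iint p_4|x|^2g^2 .
\]
Thus $g=\cP^*z$ when $r=0$. In Steps 1 and 2, the constants depend only on $\Omega,\omega,\mu,b$.

\medskip\noindent\textbf{Step 1: a loss of $e^{CK^{1/3}}$.}
Since $|x|^{-4}=\theta^4X^{-4}$, Lemma \ref{volterra} gives
\[
\iint_{\{X\ge1\}}p_4\frac{Z^2}{|x|^6}\le16\iint p_8\theta^4\frac{Z^2}{|x|^2}\le CK^2\iint p_8\frac{z^2}{|x|^2}.
\]
As $|q_\eps|\le|\mu||x|^{-2}$, we deduce from Lemma \ref{heat} that
\[
\mathfrak I(z)\le C\big(\mathfrak G+\mathfrak O(z)+\mathfrak J(z)\big)+C\iint\Big(\frac1{(1+X)^2}+\frac{K^2}{(1+X)^6}\Big)p_2\frac{z^2}{|x|^2}.
\]
Let $R:=C_1K^{1/3}$, with $C_1$ large. The part of the last term over $\{X\ge R\}$ is at most $\frac12\mathfrak I(z)$. By \eqref{psi}, the part over $\{X\le R\}$ is at most $CK^2e^{2C_0R}\mathfrak J(z)$. Hence
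\begin{equation}\label{loss}
\mathfrak I(z)\le C\big(\mathfrak G+\mathfrak O(z)\big)+e^{CK^{1/3}}\mathfrak J(z).
\end{equation}

\noindent\textbf{Step 2: a gain of $e^{-cK^{1/2}}$.}
The function $\tilde z:=\rho z$ vanishes near $T$ and satisfies
\[
-\tilde z_t-\Delta\tilde z-q_\eps\tilde z+\frac b{|x|^4}\int_t^T\tilde z\,ds=F:=\rho\,(g+\Theta'z).
\]
We reverse time and apply \eqref{causal} with $\gamma=\lambda_0$. Since $h\le1$, we get
\[
\int_t^T\|\tilde z\|_V^2\,ds\le C\int_t^T\||x|F\|^2\,ds\qquad\text{for all }t\in(T_0,T).
\]
By \eqref{fading}, the function $\Lambda:=e^{2\theta\psi(0)}\rho^{-2}$ is increasing, and it tends to $0$ as $t\to T_0$. We multiply the last inequality by $\Lambda'(t)$ and integrate. Fubini's theorem and \eqref{theta} yield
\[
\mathfrak J(z)\le C\iint e^{2\theta\psi(0)}|x|^2g^2+C\iint e^{2\theta\psi(0)}\frac{X^4}{K^2}\frac{z^2}{|x|^2}.
\]
By \eqref{psi}, $e^{2\theta\psi(0)}\le e^{2\theta\psi}e^{-2c_0X}$. So the first term is at most $C\mathfrak G$. If $c_1$ is small, the part of the second term over $\{X\le c_1K^{1/2}\}$ is at most $\frac12\mathfrak J(z)$. On the complement,
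\[
e^{2\theta\psi(0)}X^4\le p_2(1+X)^6e^{-2c_0X}\le Ce^{-c_0c_1K^{1/2}}p_2 .
\]
Therefore
\begin{equation}\label{gain}
\mathfrak J(z)\le C\mathfrak G+Ce^{-cK^{1/2}}\mathfrak I(z).
\end{equation}

\noindent\textbf{Step 3: conclusion.}
Insert \eqref{gain} in \eqref{loss}. If $K_0$ is large and $K\ge K_0$, the term in $\mathfrak I(z)$ is absorbed, and
\[
\mathfrak I(z)\le C_K\big(\mathfrak G+\mathfrak O(z)\big),
\]
with $C_K$ independent of $h$. Finally,
\[
|g-\cP^*z|\le \frac M{|x|^{2}}\int_t^T\frac{\rho(s)}{\rho(t)}|z(s)|\,ds .
\]
Lemma \ref{volterra}, applied to $|z|$, and the bound $\theta\ge4K/h$ give
\[
\iint p_4|x|^2|g-\cP^*z|^2\le\frac{M^2h^4}{K^2}\,\mathfrak I(z).
\]
This term is absorbed when $h$ is small.
\end{proof}

\subsection{Null controllability result}

By duality, the Carleman estimate allows us to compensate a source which decays at both ends of $(T_0,T)$.

\begin{theorem}\label{sourcecontrol}
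Let $K\ge K_0$ and $h\le h_0$. Suppose that $f=0$ for $t<T_0$ and that $\theta e^{\theta/2}|x|f\in L^2(Q^0)$. Then there exist $u\in L^2(Q)$ and a solution $y\in\cW_T$ of
\[
\cP y=f+1_\omega u,\qquad y(0)=0,
\]
such that $y(T)=0$ and
\[
\|y\|_{\cW_T}+\|u\|_{L^2(Q)}\le C\|\theta e^{\theta/2}|x|f\|_{L^2(Q^0)} .
\]
\end{theorem}

\begin{proof}
Denote the last norm by $N_f$. Since $p_2^{-1}\le C\theta^2e^\theta$, estimate \eqref{carl} shows that, for $z\in\mathcal D^0$,
\[
\Big|\iint fz\Big|\le CN_f\Big(\|p_4^{1/2}|x|\cP^*z\|^2_{L^2(Q^0)}+\|e^{\theta\psi}z\|_{L^2(Q^0_\omega)}^2\Big)^{1/2}.
\]
By the Hahn--Banach and Riesz theorems, there exist $\phi_1\in L^2(Q^0)$ and $\phi_2\in L^2(Q^0_\omega)$, of norm at most $CN_f$, such that $y:=p_4^{1/2}|x|\phi_1$ and $u:=-e^{\theta\psi}\phi_2$ satisfy
\[
\iint y\,\cP^*z=\iint(f+1_\omega u)z\qquad\text{for all }z\in\mathcal D^0 .
\]
By \eqref{psi},
\begin{equation}\label{decay}
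\|e^{\theta/4}|x|^{-1}y\|_{L^2(Q^0)}+\|u\|_{L^2(Q^0_\omega)}\le CN_f .
\end{equation}

Extend $y$ and $u$ by zero to $Q$. Given $z\in\mathcal D_T$, test with $\chi(n(t-T_0))z$, where $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[2,\infty)$. The term containing $\chi'$ tends to zero as $n\to\infty$, by \eqref{decay}. The other terms converge by dominated convergence. Thus \eqref{weak} holds on $Q$, with source $f+1_\omega u$ and zero initial datum. Lemma \ref{energy} shows that $y$ is a solution on $[0,T]$ and gives the estimate. Since $y$ is continuous with values in $L^2(\Omega)$ and $e^{\theta/4}y\in L^2(Q^0)$, we have $y(T)=0$.
\end{proof}

\section{Null controllability beyond the Hardy constant}\label{SMain}

We return to \eqref{problem} and prove the main result.

\begin{theorem}\label{main}
Let $b\ge0$ and $\mu\notin\Sigma_b$. There exists $K_0=K_0(\Omega,\omega,\mu,b)$ with the following property. Let $T>0$, and let $a$ satisfy \eqref{kernel} with $K\ge K_0$ and any $M$. Then for every $y_0\in L^2(\Omega)$ there is a control $u\in L^2(Q)$ such that the solution of \eqref{problem} belongs to $\cW_T$ and satisfies
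\[
y(T)=0,\qquad\|y\|_{\cW_T}+\|u\|_{L^2(Q)}\le C\|y_0\| .
\]
If $b>0$ and $\mu<\mu_b$, the same holds for the potentials $\mu/(|x|^2+\eps^2)$, with $K_0$ and $C$ independent of $\eps>0$.
\end{theorem}

\begin{proof}
The two cases are (H1) and (H2). Take $K_0$ and $h_0$ from Proposition \ref{carleman}, and set $h:=\min\{h_0,T\}$ and $\tau:=T-h/2$. The plan is to follow the free solution up to time $\tau$, to continue it by the dissipative operator $\cL_\sharp$, and to remove the resulting error with Theorem \ref{sourcecontrol}.

Put $\mathcal Sv:=\mathcal Rv+(q_\eps+|x|^{-2})v$. Then \eqref{conj} becomes
\[
\cP(\rho v)=\rho\,(\cL_\sharp v-\mathcal Sv).
\]
Let $\rho v^0$ be the uncontrolled solution on $[0,\tau]$, given by Theorem \ref{wp}. Thus $\cL_\sharp v^0=\mathcal Sv^0$. By the same theorem, applied to $\cL_\sharp$, the problem
\[
\cL_\sharp v=1_{\{t<\tau\}}\mathcal Sv^0,\qquad v(0)=y_0/\rho(0),
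\]
has a solution on $[0,T]$, with $\|v\|_{\cW_T}\le C\|y_0\|$. By uniqueness, $v=v^0$ on $[0,\tau]$. Hence
\[
\cP(\rho v)=-f,\qquad f:=1_{\{t>\tau\}}\,\rho\,\mathcal Sv .
\]
Now
\[
\||x|\mathcal Sv(t)\|\le C(1+\Theta'(t))\|v(t)\|_V+M\int_0^t\|v\|_V\,ds .
\]
For $t>\tau$ we have $\theta\le\Theta+2K/h$. Since $\rho=e^{-\Theta}$, the function $\theta e^{\theta/2}\rho\,(1+\Theta')$ is bounded on $(\tau,T)$. It follows that
\[
\|\theta e^{\theta/2}|x|f\|_{L^2(Q^0)}\le C\|y_0\|.
\]
Let $(y^1,u)$ be the pair given by Theorem \ref{sourcecontrol} for this source. Then $y:=\rho v+y^1$ solves $\cP y=1_\omega u$ and $y(0)=y_0$. It vanishes at $T$ and satisfies the required bound.
\end{proof}

In particular, the memory needed for a given $\mu$ can be as small and as localized as we wish.

\begin{corollary}\label{small}
Let $\mu\in\R$ and $d>0$. For all $b>0$ outside a countable set, and all $K\ge K_0(\Omega,\omega,\mu,b)$, system \eqref{problem} with the kernel
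\[
a(t,s,x)=-\frac b{|x|^4}\,1_{\{|x|<d\}}\exp\Big(\frac K{T-s}-\frac K{T-t}\Big)
\]
is null controllable at time $T$.
\end{corollary}

\begin{proof}
The kernel satisfies \eqref{kernel} with $r=b|x|^{-4}1_{\{|x|\ge d\}}$. By the min-max principle, each $E_n(b)$ is strictly increasing in $b$. So each equation $\mu=\nu+E_n(b)$ has at most one solution $b$.
\end{proof}

\begin{remark}
The factor $\rho(t)/\rho(s)$ is needed only for the control, since Theorem \ref{wp} includes the kernel $-b|x|^{-4}$ itself. It plays the role of the decay conditions in \cite{TG,AFS}. When $K>0$, we construct uncontrolled solutions only on $[0,T)$, and the existence of the controlled solution up to $T$ is part of Theorem \ref{main}. We make no claim about null controllability for $K<K_0$.
\end{remark}

\section{Optimality of the conditions}\label{SOpt}

We first show that the values in $\Sigma_b$ must be excluded. Here the kernel need not have the form \eqref{kernel}.

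\begin{theorem}\label{nonexistence}
Let $a$ be measurable and bounded on $\{|x|\ge d\}$ for each $d>0$. Suppose that, for some $b\in\R$,
\[
|x|^4a(t,s,x)\to-b\qquad\text{as }(t,s,x)\to0,
\]
and let $\mu\in\Sigma_b$. Then the set of $y_0$ for which \eqref{problem} has a solution in $\cW_\tau$, for some $\tau>0$ and some $u\in L^2(Q)$, is meagre in $L^2(\Omega)$. This holds even if $\omega=\Omega$.
\end{theorem}

\begin{proof}
Here $\eps=0$. Let $\dot V$ be the completion of $C_c^\infty(\Gamma)$ for the norm $\|\cdot\|_V$.

\medskip\noindent\textbf{Step 1: approximate null vectors of $P(1)$.}
We construct $\phi_n\in C_c^\infty(\Gamma)$ with $\|\phi_n\|\ge c>0$ and $\|P(1)\phi_n\|_{\dot V'}\to0$. Let $\Upsilon$ be a normalized spherical harmonic associated with $\nu\in\mathcal N$, and let
\[
\phi=|x|^{-(N-2)/2}w(\log|x|)\,\Upsilon(x/|x|).
\]
Then $\|\phi\|=\|e^\sigma w\|_{L^2(\R)}$ and $\|P(1)\phi\|_{\dot V'}\le C\|Hw\|_{H^{-1}(\R)}$, where
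\[
Hw:=-w''+(\nu-\mu+e^{2\sigma}+be^{-2\sigma})w .
\]
If $b>0$, choose $\nu$ such that $\mu-\nu$ is an eigenvalue of the Mathieu operator. If $b\le0$, choose $\nu=\mu_H$. Let $w\neq0$ be a real solution of $Hw=0$ which decays as $\sigma\to+\infty$. We claim that $w$ or $w'$ is bounded on $\R$.
\begin{itemize}
\item If $b>0$, then $w$ is a translate of a Mathieu eigenfunction.
\item If $b=0$, then $w$ is a multiple of the Macdonald function of order $i\sqrt{\mu-\mu_H}$ evaluated at $e^\sigma$, and $w'$ is bounded.
\item If $b<0$, then $w''+Bw=0$, with $B$ positive and decreasing near $-\infty$. There $w^2+(w')^2/B$ is nondecreasing, so $w$ is bounded.
\end{itemize}
Let $\chi\in C_c^\infty(\R)$ be equal to $1$ near $0$, and put $\chi_n:=\chi(\cdot/n)$. Then
\[
H(\chi_nw)=-2\chi_n'w'-\chi_n''w=-2(\chi_n'w)'+\chi_n''w .
\]
Using the first expression if $w'$ is bounded and the second if $w$ is bounded, we get $\|H(\chi_nw)\|_{H^{-1}}=O(n^{-1/2})$. Since $\|e^\sigma\chi_nw\|_{L^2}\to\|e^\sigma w\|_{L^2}\in(0,\infty)$, the functions $\phi_n$ associated with $\chi_nw$ have the required properties.

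\medskip\noindent\textbf{Step 2: concentration at the pole.}
For $t\ge0$ and $L>0$, set
\[
\zeta(t,x):=-\partial_t\big(\chi(t/L)e^{-t}\big)\phi_n(x).
\]
Then $\zeta(0)=\phi_n$. Let $\cL^*\zeta:=-\zeta_t-\Delta\zeta-q_0\zeta+b|x|^{-4}\int_t^\infty\zeta\,ds$. As $L\to\infty$, we have $\cL^*\zeta\to e^{-t}P(1)\phi_n$ in $L^2(0,\infty;\dot V')$.

For small $d>0$, put $z(t,x):=d^{-N/2}\zeta(t/d^2,x/d)$. By scaling and the assumption on $a$,
\begin{gather*}
\|z(0)\|=\|\phi_n\|,\qquad\|z\|_{L^2(Q)}=O(d),\\
\limsup_{d\to0}\|\cP^*z\|_{L^2(0,T;V')}\le\|\cL^*\zeta\|_{L^2(0,\infty;\dot V')}.
\end{gather*}
Choosing $n$, then $L$, then $d$, we obtain test functions $z_j$, supported in $\{t<1/j\}$, such that $\|z_j(0)\|\ge c$ and
\[
\delta_j:=\|\cP^*z_j\|_{L^2(0,T;V')}+\|z_j\|_{L^2(Q)}\to0 .
\]
If $y_0$ admits a solution for some $\tau$ and $u$, then \eqref{weak} shows that the sequence $\delta_j^{-1}\int_\Omega y_0z_j(0)$ is bounded. The norms of these linear functionals tend to infinity. By the Banach--Steinhaus theorem, such $y_0$ form a meagre set.
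\end{proof}

Every kernel of the form \eqref{kernel} satisfies the hypotheses of Theorem \ref{nonexistence} near $t=0$. Together with Theorem \ref{main}, this shows that for $K$ large, \emph{system \eqref{problem} is null controllable in the class $\cW_T$ if and only if $\mu\notin\Sigma_b$}. The cases $b=0$ and $b<0$ show that neither the order $|x|^{-4}$ nor the sign of the kernel can be relaxed.

\begin{remark}
When $b=0$ and $\mu=\mu_H$, Theorem \ref{nonexistence} only reflects the known fact that $V$ is too small. This endpoint is treated in \cite{VazZua,VanZua,AFS} in a larger energy space. When $b>0$, the value $\mu_H$ is covered by Theorem \ref{main} and no larger space is needed.
\end{remark}

It remains to show that $\mu_b$ is the exact threshold for the regularized potentials. As in \cite{Erv}, the obstruction comes from growing modes which concentrate at the pole.

\begin{theorem}\label{nonuniform}
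Let $a$ satisfy \eqref{kernel} with $b>0$ and $K\ge0$. Let $\mu\ge\mu_b$ and $0<\tau<T$. There is $c>0$ such that, for each small $\eps>0$, some $y_0$ with $\|y_0\|=1$ has the following property. For every control $u$, any solution on $[0,\tau]$ of \eqref{problem} with the potential $\mu/(|x|^2+\eps^2)$ satisfies
\[
\|y\|_{L^2(Q_\tau)}+\|u\|_{L^2(Q_\tau)}\ge
\begin{cases}c\,\eps^{-1},&\mu>\mu_b,\\ c\,\eps^{-1/2},&\mu=\mu_b.\end{cases}
\]
\end{theorem}

\begin{proof}
Consider the self-adjoint operator in \eqref{ode} with $\alpha=0$ and $\nu=\mu_H$. By \eqref{qcont}, its lowest eigenvalue is a continuous function of $\kappa\in[0,\infty]$. It equals $\mu_b-\mu\le0$ at $\kappa=0$, and $\mu_b>0$ at $\kappa=\infty$. Hence it vanishes at some finite $\kappa$, with $\kappa>0$ if $\mu>\mu_b$ and $\kappa=0$ if $\mu=\mu_b$. Put $k:=(\kappa\sqrt b)^{1/2}$. We obtain a radial function $\phi$ such that
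\[
\big(1-\Delta-q_k+b|x|^{-4}\big)\phi=0\ \text{ in }\Gamma,\qquad\|\phi\|=1 .
\]
By the asymptotics in Step 2 of the proof of Proposition \ref{resolvent}, $\phi$ and its derivatives decay faster than any power at $0$ and at infinity.

Let $d:=\eps/k$ if $k>0$, and $d:=\eps^{1/2}$ if $k=0$. The function $\phi_d:=d^{-N/2}\phi(\cdot/d)$ satisfies
\[
\big(d^{-2}-\Delta-q_{kd}+bd^2|x|^{-4}\big)\phi_d=0 .
\]
Take a cut-off $\chi(t)$ equal to $1$ near $0$ and to $0$ near $\tau$, and a cut-off $\xi(x)$ equal to $1$ near the origin and supported in a small ball. Set
\[
z(t,x):=-d^2\,\partial_t\big(\chi(t)e^{-t/d^2}\big)\,\xi(x)\phi_d(x).
\]
Because $\phi_d$ is flat at the origin, $z/\rho$ may be used in \eqref{weak}, by approximation. By \eqref{conj},
\[
\rho\,\cP^*(z/\rho)=\cL^*z-\Theta'z-\int_t^\tau r(s,t,x)z(s,x)\,ds .
\]
We estimate these terms in $L^2(Q_\tau)$, using $|z|\le Ce^{-t/d^2}|\phi_d|$. First, $z$ and $\Theta'z$ are $O(d)$. The integral is $O(d^3\||x|^{-2}\phi_d\|)=O(d)$. Finally, $\cL^*z=(q_{kd}-q_\eps)z$ up to terms due to the cut-offs, which are $O(d^n)$ for every $n$. The function $(q_{kd}-q_\eps)z$ is zero if $k>0$. If $k=0$, it is $O(\eps^2d^{-3})=O(d)$ by \eqref{qcont}. Thus \eqref{weak} gives
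\[
\Big|\int_\Omega y_0\,\xi\phi_d\Big|\le Cd\,\big(\|y\|_{L^2(Q_\tau)}+\|u\|_{L^2(Q_\tau)}\big).
\]
Since $\|\xi\phi_d\|\to1$ as $d\to0$, the choice $y_0:=\xi\phi_d/\|\xi\phi_d\|$ completes the proof.
\end{proof}

\end{document}
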